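\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{H}(#1\,|\,#2)}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dv}{div}

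\title{On the Gradient Complexity of Sampling under Bounded Perturbations:\\
The Optimal Exponent of Tail Growth and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to sample from $\nu_*\propto e^{-f}$ on $\R^d$ when $f$ is the sum of $(1+\|x\|^2)^{\alpha/2}$, $\alpha\in[1,2)$, and an unknown bounded perturbation with $\beta$-H\"older gradient. These are the guiding examples in Erdogdu and Hosseinzadeh's analysis of Langevin Monte Carlo, which left lower bounds open. Up to powers of $\log(d/\epsilon)$, reaching accuracy $\epsilon$ in KL-divergence takes
\[
 d^{\left(\frac2\alpha-1\right)\frac{1+2\beta}{1+3\beta}}
\]
queries. The lower bound holds for every adaptive randomized algorithm with exact gradients, and for perturbations of arbitrarily small constant size. A new sampler attains it.

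Both bounds come from results on perturbations of a known distribution. For a smooth bounded perturbation of $\cN(0,\kappa I_d)$, they give the complexity $\widetilde\Theta(\min\{\kappa^{2/3}d^{1/3},\kappa^{3/4}\})$ in every dimension. This lies strictly between the accelerated rate $\sqrt\kappa$ and the diffusive rate $\kappa$.
\end{abstract}

\section{Introduction}
The Langevin Monte Carlo (LMC) algorithm produces an approximate sample from $\nu_*\propto e^{-f}$ by iterating
\[
 x_{t+1}=x_t-\eta\nabla f(x_t)+\sqrt{2\eta}\,Z_t,\qquad Z_t\sim\cN(0,I_d).
\]
Like its underdamped and midpoint variants, and like piecewise deterministic samplers, it sees the potential only through $\nabla f$. Erdogdu and Hosseinzadeh \cite{EH} analyzed LMC under the conditions
\begin{equation}\label{eq:EH}
\begin{gathered}
 \|f-\tilde f\|_\infty\le\xi\ \text{ for some $\tilde f$ with }\ \nabla^2\tilde f(x)\succeq\mu(1+\|x\|^2/4)^{-\theta/2}I_d,\\
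 \ip{\nabla f(x)}{x}\ge a\|x\|^\alpha-b,\qquad \|\nabla f(x)\|\le M(1+\|x\|^\zeta),\\
 \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\beta,
\end{gathered}
\end{equation}
where $\zeta\le\min\{\alpha/2,\beta\}$. For tails like $\|x\|^\alpha$, they showed that KL-divergence $\epsilon$ is reached in
\begin{equation}\label{eq:EHrate}
 \tO\Big(d^{\frac1\beta+\frac{1+\beta}{\beta}\left(\frac2\alpha-\mathbf 1_{\{\alpha\ne1\}}\right)}\epsilon^{-\frac1\beta}\Big)
\end{equation}
steps. An important feature of their framework is that it tolerates bounded perturbations. Its basic non-convex examples have the form
\begin{equation}\label{eq:family}
 f(x)=(1+\|x\|^2)^{\alpha/2}+\phi(x),\qquad \phi\text{ bounded},\quad\nabla\phi\text{ bounded and $\beta$-H\"older}.
\end{equation}
They asked for lower bounds in this framework.

The rate \eqref{eq:EHrate} couples tail growth and smoothness in the exponent of $d$. This coupling could be a feature of the proof, of LMC, or of the sampling problem. We show that such a coupling is present for every gradient-based algorithm, and we find its exact form on the family \eqref{eq:family}.

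The reason is a mismatch of scales. Under $\nu_*$, each coordinate fluctuates on the scale $R\asymp d^{1/\alpha-1/2}$, whereas $\nabla\phi$ may change on the scale $1$. A bounded perturbation that varies over distance $R$ changes the target noticeably, yet its gradient is only $1/R$. Local oscillations of $\phi$ can mask this gradient. Tail growth determines how weak the signal is, and smoothness determines how well it can be masked. The mask cannot be independent noise, because it must itself be the gradient of a bounded function.

We prove the following.
\begin{itemize}
\item Every algorithm needs $\widetilde\Omega(d^{(2/\alpha-1)p})$ exact gradient queries on the family \eqref{eq:family}, already at a small constant accuracy, where
\[
 p=\frac{1+2\beta}{1+3\beta}\in\Big[\frac34,1\Big).
\]
\item A sampler reaches KL-divergence $\epsilon$ with $d^{(2/\alpha-1)p}\operatorname{polylog}(d/\epsilon)$ gradient queries on the same family. Thus the exponent is optimal.
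\item For bounded perturbations of a Gaussian, we obtain matching bounds jointly in the dimension and the variance.
\item Under \eqref{eq:EH} with linear growth and dimension-free constants, $\widetilde\Omega(d^{(2+2\beta)/(1+2\beta)})$ queries can be necessary. This is superlinear in $d$ for every $\beta$.
\end{itemize}
Section~\ref{sec:related} discusses earlier work. The results are stated in Sections~\ref{sec:main} and~\ref{sec:further} and proved in Sections~\ref{sec:lower}--\ref{sec:cor}. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{sec:app} collects standard tools.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The standard Gaussian measure is $\gamma$. KL-divergence, total variation and mutual information are $\KL{\cdot}{\cdot}$, $\TV$ and $\mathrm{MI}(\cdot\,;\cdot)$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

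Positive constants $c,C$, including those hidden in $\asymp$, depend only on $\alpha$, $\beta$ and the perturbation size $\xi$. The letter $\Lambda$ denotes a quantity $C\log^CR$ in Section~\ref{sec:lower} and $C\log^C(R/\epsilon)$ in Section~\ref{sec:upper}. All of these may change from line to line. Tildes on $\mathcal O,\Omega,\Theta$ hide logarithmic factors.

\section{Related Work}\label{sec:related}
Chewi, Erdogdu, Li, Shen and Zhang \cite{CELSZ} extended the analysis of \cite{EH} to R\'enyi divergence and improved its dimension dependence for $\beta<1$. Mousavi-Hosseini et al.\ \cite{MFHBE} treated heavier tails and proved lower bounds for LMC in terms of the initial divergence. Those lower bounds concern one algorithm and its diffusion limit.

Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} showed that gradients alone suffice for polylogarithmic dependence on $1/\epsilon$, also under H\"older smoothness. They recovered rates previously obtained with function values. Our results show that function values can nevertheless save a polynomial factor. For strongly log-concave targets with condition number $\kappa$, recent bounds include $\tO(\kappa^{2/3}d^{1/3})$ \cite{CCRZ}, $\tO(\sqrt\kappa\,d^{1/4})$ from a warm start \cite{CCLZ}, and $d^{o(1)}$ for $\kappa=2$ at constant accuracy \cite{OAI}. Under a log-Sobolev inequality, Guo et al.\ \cite{Guo} obtain a bound that is linear in $\kappa$ up to subpolynomial factors.

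Lower bounds for general algorithms are known for stochastic gradients \cite{CBL}, for normalizing constants \cite{GLL}, and for pathwise approximation of the underdamped diffusion \cite{CLW}. With exact queries, Gaussians with unknown covariance require $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries \cite{CDLLN}. Zhou and Suzuki \cite{ZS} prove a bound $\exp(c\log^{1/3}d)$ for well-conditioned targets, and also study the log-Sobolev class. Unbounded Lipschitz tilts of a Gaussian with value queries are treated in \cite{Tilt}. A lower bound that allows value queries cannot yield our results, since rejection sampling handles \eqref{eq:family} with $\mathcal O(1)$ such queries on average.

Our proofs borrow several ideas. The error $n^{-1/2-\beta}$ of randomized quadrature for H\"older functions goes back to Bakhvalov \cite{Bak}. The lower bound uses smoothed versions of the hash functions of \cite{DIIM}, in the spirit of Lipschitz extension by random partitions \cite{LN}. It also uses the information gain formula for Gaussian processes \cite{SKKS} and the selection bias bound of \cite{RZ,XR}.

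The upper bound builds on the Boomerang sampler \cite{BGKR}, the proximal sampler step \cite{LST}, and the Poisson coin and Gaussian arcs of \cite{CCDR}. Its analysis uses test functions linear in the velocity as in \cite{DMS}, a two-scale identity as in \cite{GOVW}, the Kaczmarz iteration \cite{SV}, and the singular value notion of spectral gap \cite{Cha}.

\subsection{Comparison}
Table~\ref{tab} lists bounds for the family \eqref{eq:family}. The LMC guarantees hold on larger classes, and our lower bound applies to those classes as well. Our upper bound uses the fact that the unperturbed potential is known. The role of the condition number is played here by $\kappa=d^{2/\alpha-1}$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
\textsc{Work}&\textsc{Algorithm}&\textsc{Gradient queries}&\textsc{Case} $\beta=1$\\
\midrule
\cite{EH}&LMC&$\tO\big(d^{\frac2\alpha(1+\frac1\beta)-1}\epsilon^{-\frac1\beta}\big)$&$d^{\frac4\alpha-1}\epsilon^{-1}$\\
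\cite{CELSZ}&LMC&$\tO\big(d^{\frac2\alpha(1+\frac1\beta)-\frac1\beta}\epsilon^{-\frac1\beta}\big)$&$d^{\frac4\alpha-1}\epsilon^{-1}$\\
This work&Section~\ref{sec:upper}&$\tO\big(d^{(\frac2\alpha-1)\frac{1+2\beta}{1+3\beta}}\big)$&$d^{\frac34(\frac2\alpha-1)}$\\
This work&Any&$\widetilde\Omega\big(d^{(\frac2\alpha-1)\frac{1+2\beta}{1+3\beta}}\big)$&$d^{\frac34(\frac2\alpha-1)}$\\
\bottomrule
\end{tabular}
\caption{Cost of KL-divergence $\epsilon$ on the family \eqref{eq:family}, for $\alpha\in(1,2)$ and $\beta\ge\alpha-1$.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}
Fix $\beta\in(0,1]$ and $\xi>0$. We first rescale space so that the unperturbed distribution has unit variance in each direction. The perturbation then varies on the scale $1/R$.

\begin{assumption}[Bounded, weakly smooth perturbation]\label{as}
The function $g\in C^1(\R^d)$ satisfies, for all $x,y$,
\[
 |g(x)|\le\xi,\qquad\|\nabla g(x)\|\le\xi R,\qquad\|\nabla g(x)-\nabla g(y)\|\le\xi R^{1+\beta}\|x-y\|^\beta .
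\]
\end{assumption}
Denote this class by $\cG(R)$. It increases with $R$, and $\phi\in\cG(1)$ if and only if $\phi(R\,\cdot)\in\cG(R)$.

An \emph{algorithm with $n$ queries} knows the unperturbed distribution and all parameters. It evaluates $\nabla g$ exactly at no more than $n$ points, chosen adaptively and possibly at random, and returns a point of $\R^d$. Its other computations are unrestricted. Both bounds are expressed through
\begin{equation}\label{eq:m}
 m(R,k)=\big(R^{2+2\beta}k^\beta\big)^{\frac1{1+2\beta}},\qquad k_*=R^{2-2p}\le\sqrt R,\qquad m(R,k_*)=\frac{R^2}{k_*}=R^{2p}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $C,\epsilon_1>0$ such that the following holds for $R\ge C$ and every integer $1\le k\le\min\{d,k_*\}$. Let $\nu_0$ be a distribution on $\R^d$ whose first $k$ coordinates have an orthogonally invariant log-concave law with covariance $I_k$. For every algorithm with at most $m(R,k)/(C\log^CR)$ queries, there is $g\in\cG(R)$ for which the law of the output is at total variation distance more than $\epsilon_1$ from $\nu_g\propto e^{-g}\nu_0$.
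\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For $d\ge1$, $R\ge2$ and $\epsilon\in(0,1/2]$, there is an algorithm with
\[
 C\,m\big(R,\min\{d,k_*\}\big)\log^C(R/\epsilon)\le CR^{2p}\log^C(R/\epsilon)
\]
queries whose output is within $\epsilon$ of $\nu\propto e^{-g}\gamma$ in total variation, for every $g\in\cG(R)$.
\end{theorem}

The exponent has an informal explanation. Suppose $g$ depends on $k$ coordinates and consists of a signal with gradient of order $1$ and oscillations with gradient of order $R$. The oscillations contribute variance $R^2/k$ in each direction, so averaging gradients detects the signal after $R^2/k$ queries. Alternatively, one can integrate $\nabla g$ between two typical points, which are $\sqrt k$ apart. Randomized quadrature does this with $m(R,k)$ queries. The two costs meet at $k=k_*$. Theorem~\ref{thm:lower} rules out any better strategy. Theorem~\ref{thm:upper} combines the two strategies when the relevant directions are unknown and depend on position and scale.

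We now return to \eqref{eq:family}. Let $N_{\alpha,\beta}(d,\epsilon)$ be the least $n$ for which some algorithm with $n$ queries to $\nabla f$ has output law $\rho$ with $\KL{\rho}{\nu_*}\le\epsilon$, for all $\phi\in\cG(1)$.

\begin{corollary}[Optimal exponent]\label{cor:main}
Let $\alpha\in[1,2)$. There are constants $C,\epsilon_0>0$ such that for $d\ge C$ and $e^{-d/C}\le\epsilon\le\epsilon_0$,
\[
 \frac{d^{\left(\frac2\alpha-1\right)\frac{1+2\beta}{1+3\beta}}}{C\log^Cd}\ \le\ N_{\alpha,\beta}(d,\epsilon)\ \le\ C\,d^{\left(\frac2\alpha-1\right)\frac{1+2\beta}{1+3\beta}}\log^C\frac d\epsilon .
\]
The same bounds hold in total variation.
\end{corollary}
When $\beta\ge\alpha-1$ and $\xi<1$, these potentials satisfy \eqref{eq:EH} with constants independent of $d$ (see Examples 1 and 2 and the perturbation lemma in \cite{EH}). Hence no gradient-based method can improve \eqref{eq:EHrate} beyond the exponent above.

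\section{Further Implications}\label{sec:further}
\subsection{Perturbed Gaussians}
\begin{corollary}\label{cor:gauss}
Let $f(x)=\|x\|^2/(2\kappa)+\phi(x)$ with $\phi\in\cG(1)$ and $\kappa\ge C$. For every $d$ and $0<\epsilon\le\epsilon_1$, the number of gradient queries needed for total variation error $\epsilon$ is, up to powers of $\log(\kappa/\epsilon)$,
\[
 \min\Big\{\kappa^{\frac{1+\beta}{1+2\beta}}d^{\frac{\beta}{1+2\beta}},\ \kappa^{\frac{1+2\beta}{1+3\beta}}\Big\}.
\]
\end{corollary}
For $\beta=1$, these are the standard Holley--Stroock examples of smooth targets with log-Sobolev constant $\mathcal O(\kappa)$. Their complexity grows like $\kappa^{2/3}d^{1/3}$ until $d=\kappa^{1/4}$, and then stays at $\kappa^{3/4}$. In particular, no gradient-only bound of the form $\sqrt\kappa\operatorname{poly}(d)$ can tolerate bounded perturbations.

\subsection{Linear growth}
The exponent in Corollary~\ref{cor:main} is continuous at $\alpha=1$, where \eqref{eq:EHrate} jumps. However, conditions \eqref{eq:EH} admit other potentials of linear growth that are polynomially harder.

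\begin{corollary}\label{cor:linear}
Let $\xi$ be a sufficiently small constant. For every $d\ge C$ there is a convex $f_0$ such that all potentials $f_0+\phi$, $\phi\in\cG(1)$, satisfy \eqref{eq:EH} with $\alpha=1$, $\theta=3$ and constants independent of $d$. Sampling from this family with total variation error $\epsilon_1$ requires $\widetilde\Omega\big(d^{\frac{2+2\beta}{1+2\beta}}\big)$ gradient queries.
\end{corollary}
The exponent is $4/3$ for smooth potentials and tends to $2$ as $\beta\downarrow0$.

\section{Proof of the Lower Bound}\label{sec:lower}
We construct a Gaussian random field $W$ on $\R^k$ that masks a plane wave of random direction at any set of $n\ll m(R,k)$ points. The field is too large to be an admissible perturbation, so it must be truncated. We then show that the algorithm is unlikely to query any point where the truncation is active.

Put $m=m(R,k)$, $\sigma=\sqrt{m/k}$ and $\ell_*=\sqrt k/m$. From \eqref{eq:m} and $k\le k_*$,
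\begin{equation}\label{eq:param}
 km\le R^2,\qquad\sqrt m\,\ell_*^{-\beta}=R^{1+\beta},\qquad R^{-2}\le\ell_*\le R^{-1},\qquad\sigma^2\ell_*=k^{-1/2}.
\end{equation}
Let $B\subset\R^k$ be the centered ball of radius $\sqrt k\log R$.

\subsection{The random field}
Let $q=\lceil5\log_2R\rceil$. Mollifying $\mathbf 1_{[0,1]}$ gives a smooth $\chi\ge0$ supported in $[0,1+1/q]$, with $\sum_{i\in\mathbb Z}\chi(t-i)=1$ and $|\chi^{(r)}|\le Cq^r$ for $r\le4$. Put $\ell_j=2^j/R$, and let $J$ be the first index with $\ell_J\ge\sqrt k\log R$. For $0\le j<J$, define the random partition of unity
\[
 P^j_c(x)=\prod_{i=1}^q\chi\big(\ip{u_{j,i}}{x}/\ell_j+b_{j,i}-c_i\big),\qquad c\in\mathbb Z^q,
\]
where the $u_{j,i}\sim\cN(0,I_k)$ and $b_{j,i}\sim\mathrm{Unif}[0,1]$ are independent. The \emph{cell} $c$ \emph{touches} $x$ if all $q$ arguments of $\chi$ lie in $[0,1+1/q]$. Otherwise $P_c^j$ vanishes near $x$. Level $J$ has a single cell, which touches every point, and $P^J\equiv1$. We use two facts.
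\begin{itemize}
\item[(P1)] The number of level-$j$ cells touching a given point is independent of the $u_{j,i}$ and has mean at most $(1+1/q)^q\le e$.
\item[(P2)] If $j<J$ and $\|x-y\|\ge4\ell_j$, some level-$j$ cell touches both points with probability at most $2^{-q}$. Indeed, this requires $|\ip{u_{j,i}}{x-y}|\le2\ell_j$ for all $i$.
\end{itemize}

We define a map $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ from $\R^k$ to a Hilbert space. The first two components are random sequences, and their inner products include an expectation. With $\delta_j=\ell_*/\ell_j\le1$, let
\[
 \Phi_1(x)=\Big(\sigma\ell_j\,\Gamma_{j,i}\big(P^j_c(x)P^{j+1}_{c'}(x)\big)\Big)_{j<J,\ c,\ c',\ i\in\mathbb Z},
 \qquad \Gamma_{j,i}(t)=\int_0^t\chi(t'/\delta_j-i)\,dt'.
\]
Let $U$ be an independent $2\times k$ standard Gaussian matrix. Let $\mathsf e_y$ represent evaluation at $y$ in the Sobolev space $H^6(\R^2)$; the map $y\mapsto\mathsf e_y$ has bounded derivatives up to order four. Put
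\[
 \Phi_2(x)=\big(k^{-1/2}P^0_c(x)\,\mathsf e_{RUx}\big)_c .
\]
Finally, let $\Phi_3$ be a feature map of the kernel $k^{-1}e^{-\|x-y\|^2}$. Its only purpose is to make gradient covariance matrices at distinct points invertible.

Let $W$ be the centered Gaussian field with covariance $\ip{\Phi(x)}{\Phi(y)}$. It is orthogonally invariant. It is also stationary, since a translation only shifts the $b_{j,i}$ modulo one and relabels the cells, and $\ip{\mathsf e_y}{\mathsf e_{y'}}$ depends only on $y-y'$.

\begin{lemma}[Regularity]\label{lem:reg}
We have $\E W(x)^2\le\Lambda$ and $\E(W(x)-W(y))^2\le\Lambda(\|x-y\|/\sqrt k+1/k)$. The field has a $C^2$ version, and
\[
 \E\sup_B\|\nabla W\|\le\Lambda R,\qquad\E\sup_{x\ne y\in B}\frac{\|\nabla W(x)-\nabla W(y)\|}{\|x-y\|^\beta}\le\Lambda R^{1+\beta}.
\]
\end{lemma}
\begin{proof}
Write $\psi=P^j_cP^{j+1}_{c'}$. The numbers $|\Gamma_{j,i}(t)-\Gamma_{j,i}(t')|$ are at most $2\delta_j$ and sum over $i$ to $|t-t'|$. Their squares therefore sum to at most $2\delta_j|t-t'|$. Moreover, $\sum_{c,c'}\psi=1$, and (P1) gives $\E\sum_{c,c'}|\partial_e\psi|\le\Lambda/\ell_j$ for every unit vector $e$. By \eqref{eq:param},
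\[
 \|\Phi_1(x)\|^2\le2\sum_{j<J}\sigma^2\ell_j\ell_*\le\Lambda,\qquad\|\Phi_1(x)-\Phi_1(y)\|^2\le\Lambda\sigma^2\ell_*\|x-y\|=\Lambda\|x-y\|/\sqrt k .
\]
Since $\|\Phi_2\|^2+\|\Phi_3\|^2\le C/k$, the first two claims follow.

A derivative of $\psi$ of order $r$ along fixed unit vectors is bounded by $\Lambda\ell_j^{-r}$ times a polynomial in the absolute values of $\mathcal O(q)$ standard normal variables, of degree $r$. The $r$-th derivative of $(\Gamma_{j,i})_i$ has norm at most $\Lambda\delta_j^{1-r}$. By the chain rule, (P1) and dominated convergence, $\Phi$ is $C^3$, and
\[
 \|\partial^r\Phi_1\|\le\Lambda\sigma\ell_*^{1-r},\qquad\|\partial^r(\Phi_2,\Phi_3)\|\le\Lambda k^{-1/2}R^r,\qquad r=1,2,3 .
\]
Kolmogorov's criterion gives a $C^2$ version. Apply Dudley's bound (T1) of Appendix~\ref{sec:app} to first and second derivatives, indexed by the point and the direction. For the part of $W$ coming from $\Phi_1$, the expected suprema on $B$ of the gradient and Hessian norms are at most $\Lambda\sqrt m$ and $\Lambda\sqrt m/\ell_*$. For the remaining part they are at most $\Lambda R$ and $\Lambda R^2$. Interpolation bounds the expected H\"older constant by $\Lambda(\sqrt m\,\ell_*^{-\beta}+R^{1+\beta})\le\Lambda R^{1+\beta}$.
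\end{proof}

\subsection{Masking a plane wave}
For a set $X=\{x_1,\dots,x_n\}$ of distinct points, let $K_X$ be the covariance matrix of $(\nabla W(x_a))_{a\le n}$. For a real or complex function $s$, let $y_s=(\nabla s(x_a))_{a\le n}$ and
\begin{equation}\label{eq:cost}
 \cost_X(s)=y_s^*K_X^{-1}y_s=\min\big\{\|h\|^2:\ \nabla\ip{h}{\Phi(\cdot)}=\nabla s\text{ on }X\big\}.
\end{equation}
The second equality is the least-norm solution of a linear system, with $h$ complex if $s$ is. By Lemma~\ref{lem:info}, this cost controls what queries to $\nabla(s+W)$ reveal about $s$.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $X\subset B$ have $n\le m$ points, let $0\le\lambda\le k$, and let $v$ be uniform on the unit sphere of $\R^k$. Then $\E_v\cost_X(e^{\mathrm i\lambda\ip{v}{\cdot}})\le\Lambda n\lambda^2/m$.
\end{lemma}
\begin{proof}
Call the partitions \emph{good} if, for each $j\le J$, any two points of $X$ touched by a common level-$j$ cell are within $4\ell_j$. This is automatic for $j=J$. By (P2), it fails with probability at most $Jn^22^{-q}\le1/2$.

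Fix good partitions, and put $s=e^{\mathrm i\lambda\ip{v}{\cdot}}$. For each cell $c$ that touches a point of $X$, choose one such point $x_c$. Near $X$, telescoping over the levels gives
\begin{equation}\label{eq:tele}
 s=\text{constant}+\sum_{j<J}\sum_{c,c'}\big(s(x_c)-s(x_{c'})\big)P^j_cP^{j+1}_{c'}+\sum_cP^0_c\,\big(s-s(x_c)\big).
\end{equation}
The first sum runs over pairs of cells touching a common point of $X$, and the second over cells touching $X$. We match the gradients of these sums using $\Phi_1$ and $\Phi_2$, respectively.

\emph{First sum.} Let the coordinate $(j,c,c',i)$ of $h_1$ equal $(s(x_c)-s(x_{c'}))/(\sigma\ell_j)$ if some $x_a$ is touched by both cells and satisfies $\Gamma_{j,i}'(P^j_c(x_a)P^{j+1}_{c'}(x_a))\ne0$. Set the other coordinates to zero. Since $\sum_i\Gamma_{j,i}'=1$, pairing $h_1$ with $\Phi_1$ reproduces the gradient of the first sum on $X$.

For a nonzero coordinate, $\|x_c-x_{c'}\|\le12\ell_j$, and so $\E_v|s(x_c)-s(x_{c'})|^2\le144\lambda^2\ell_j^2/k$. Each point activates at most two indices $i$ per pair of cells. By (P1), the expected number of nonzero coordinates is at most $2e^2Jn$. Hence
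\[
 \E\big[\mathbf 1_{\rm good}\|h_1\|^2\big]\le\frac{\Lambda n\lambda^2}{k\sigma^2}=\frac{\Lambda n\lambda^2}{m}.
\]

\emph{Second sum.} Let $u$ be the first row of $U$, and let $Q(y)=e^{\lambda(\mathrm iy_1-y_2)/R}-1$ on $\R^2$. The Gaussian moment generating function gives
\begin{equation}\label{eq:wave}
 \E_U\big[e^{\ip uv-1/2}Q(RUz)\big]=e^{\mathrm i\lambda\ip vz}-1\qquad(z\in\R^k).
\end{equation}
For a level-$0$ cell $c$, let $X_c\subset X$ be the points it touches, and put $y_a=RU(x_a-x_c)$ for $x_a\in X_c$. Mollifying the indicator of a union of discs gives a cutoff $\eta_c$ that equals one near these $y_a$, is supported within distance one of them, and has derivatives up to order six bounded by $C$. Define
\[
 h_{2,c}=\sqrt k\,s(x_c)\,e^{\ip uv-1/2}\,(\eta_cQ)(\,\cdot-RUx_c)\in H^6(\R^2),
\]
with $h_{2,c}=0$ if $X_c$ is empty. By \eqref{eq:wave} and its derivative in $z$, pairing $h_2$ with $\Phi_2$ and averaging over $U$ reproduces the gradient of the second sum on $X$.

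Since $\lambda\le R$, the function $Q$ and its derivatives up to order six are bounded by $C(\lambda/R)e^{2\|y\|}$. Thus $\|\eta_cQ\|_{H^6}^2\le C(\lambda/R)^2\sum_{x_a\in X_c}e^{4\|y_a\|}$. Each $y_a$ is a centered Gaussian with covariance at most $16I_2$. Cauchy--Schwarz gives $\E_U\|h_{2,c}\|^2\le Ck\lambda^2|X_c|/R^2$. By (P1) and \eqref{eq:param}, $\E[\mathbf 1_{\rm good}\|h_2\|^2]\le Cn\lambda^2/m$.

Identity \eqref{eq:tele} holds for every good choice of partitions. Therefore $h=\mathbf 1_{\rm good}(h_1,h_2,0)/\PP(\text{good})$ is feasible in \eqref{eq:cost}, which proves the claim.
\end{proof}

\subsection{Large values of the field cannot be found}
The next lemma applies the interpolation bound to the frequency components of the field itself. Let $W'$ be an independent copy of $W$, and let $\overline W=W+W'$.

\begin{lemma}\label{lem:climb}
If an algorithm queries $\nabla\overline W$ at $x_1,\dots,x_n\in B$ with $n\le m$, then $\E\max_a|\overline W(x_a)|\le\Lambda$.
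\end{lemma}
\begin{proof}
By symmetry, it suffices to bound $\E\max_a|W(x_a)|$. Let $\mathsf S$ be the spectral measure of $W$. It is orthogonally invariant and has mass at most $\Lambda$. For $Z\sim\cN(0,I_k)$, Lemma~\ref{lem:reg} gives
\[
 \mathsf S(\|\omega\|\ge\lambda)\le C\int\big(1-e^{-\|\omega\|^2/(2\lambda^2)}\big)\,d\mathsf S=\frac C2\,\E\big(W(Z/\lambda)-W(0)\big)^2\le\Lambda\Big(\frac1\lambda+\frac1k\Big).
\]
Split the frequencies into $\{\|\omega\|>k\}$, the shells $\{\lambda/2<\|\omega\|\le\lambda\}$ for those $\lambda=k,k/2,\dots$ that exceed $1$, and the remaining ball of radius $\lambda\le1$. Realize $W$ as the corresponding sum $W_\infty+\sum_\lambda W_\lambda$ of independent stationary fields. The variance of $W_\infty$ is at most $\Lambda/k$, so (T1) gives $\E\sup_B|W_\infty|\le\Lambda$.

The variance $A_\lambda^2$ of $W_\lambda$ is at most $\Lambda/\lambda$. For fixed $X$, Lemma~\ref{lem:interp} gives
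\[
 \E\cost_X(W_\lambda)=\int\cost_X(e^{\mathrm i\ip{\omega}{\cdot}})\,d\mathsf S(\omega)\le\Lambda A_\lambda^2\lambda^2,
\]
where the integral is over the frequencies of $W_\lambda$. Regard the other components of $W$ as internal randomness of the algorithm, which then queries $\nabla(W_\lambda+W')$. By Lemma~\ref{lem:info}(ii), its transcript has mutual information at most $\Lambda A_\lambda^2\lambda^2$ with $W_\lambda$. Revealing the index and sign that maximize $\pm W_\lambda(x_a)$ adds at most $\log(2n)$. The selection bound (T2) now yields
\[
 \E\max_a|W_\lambda(x_a)|\le A_\lambda\sqrt{2\big(\Lambda A_\lambda^2\lambda^2+\log(2n)\big)}\le\Lambda .
\]
There are $\mathcal O(\log R)$ components, so summing completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Psi:\R^d\to B$ be an odd smooth map, with first and second derivatives bounded by $C$, such that $\Psi(x)=(x_1,\dots,x_k)$ whenever this vector lies in $\frac12B$. A smooth radial retraction of the first $k$ coordinates has these properties. Let $\vartheta:\R\to[-2,2]$ be smooth with bounded derivatives, and let $\vartheta(t)=t$ on $[-1,1]$.

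Choose $\Lambda_0=C\log^CR$ to dominate the factors $\Lambda$ in Lemmas~\ref{lem:reg} and~\ref{lem:climb} for $\overline W$, and put $\widetilde W=\overline W/(\Lambda_0\log R)$. Let $v$ be an independent uniform unit vector of $\R^k$, and let $s_v=\sin\ip v\cdot$. For a small constant $\iota>0$, define
\[
 g=\big(\iota s_v+\iota^2\vartheta(\widetilde W)\big)\circ\Psi,\qquad g_1=\big(\iota s_v+\iota^2\widetilde W\big)\circ\Psi,\qquad g_0=\iota^2\widetilde W\circ\Psi .
\]
Below, $o(1)$ refers to $R\to\infty$ and is uniform in the algorithm, $k$ and $\nu_0$.

By Lemma~\ref{lem:reg} and Markov's inequality, with probability $1-o(1)$ the gradient $\nabla\widetilde W$ is bounded by $R$ on $B$ and has H\"older constant at most $R^{1+\beta}$ there. In that case $\vartheta'(\widetilde W)$ has $\beta$-H\"older constant at most $CR^\beta$. The chain rule then gives $g\in\cG(R)$ for small $\iota$.

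Run the algorithm on $g$, $g_1$ and $g_0$, extending it arbitrarily, within its budget, to answers inconsistent with $\cG(R)$. A query to $\nabla g_1$ or $\nabla g_0$ at $x$ can be simulated by one query at $\Psi(x)\in B$. Apply Lemma~\ref{lem:climb} conditionally on $v$. With probability $1-o(1)$, every query in the run on $g_1$ has $|\widetilde W\circ\Psi|<1$, and then the runs on $g$ and $g_1$ coincide.

By Lemmas~\ref{lem:info}(i) and~\ref{lem:interp}, the KL-divergence between the output laws for $g_0$ and $g_1$ given $v$ has average at most $\iota^{-2}\Lambda n/m$. This is $o(1)$ when $n\le m/(C\log^CR)$ with $C$ large. The output for $g_0$ is independent of $v$, and $s_{-v}=-s_v$. By Pinsker's inequality, the output $\hat x$ for $g$ therefore satisfies
\begin{equation}\label{eq:blind}
 \E\,s_v(\Psi(\hat x))=o(1).
\end{equation}

For the target, we have $g=\iota s_v\circ\Psi+\mathcal O(\iota^2)$ uniformly and $\int s_v\circ\Psi\,d\nu_0=0$. Hence
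\[
 \int s_v\circ\Psi\,d\nu_g=-\iota\int(s_v\circ\Psi)^2\,d\nu_0+\mathcal O(\iota^2).
\]
Under $\nu_0$, the first $k$ coordinates lie in $\frac12B$ with probability $1-o(1)$. Their inner product with $v$ is centered and log-concave with variance one, so its density is at most one. Its absolute value thus lies in $[1/4,2]$ with probability at least $1/4$. It follows that $\int s_v\circ\Psi\,d\nu_g\le-c\iota$ for small $\iota$.

Comparing with \eqref{eq:blind}, the total variation error averaged over $(v,\overline W)$ is at least $c\iota/2-o(1)$. Since $g\in\cG(R)$ with probability $1-o(1)$, some admissible $g$ has error greater than $\epsilon_1=c\iota/4$. \qed

\section{Proof of the Upper Bound}\label{sec:upper}
The sampler moves along Gaussian arcs and bounces off $\nabla g$. This is efficient except in directions where $g$ scatters it strongly. A second move finds about $k_*$ such directions and resamples them by quadrature. We may assume that $R\ge16$.

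\subsection{Sampling on a subspace}
\begin{lemma}\label{lem:tilt}
Let $V\subset\R^d$ be a subspace of dimension $l\ge1$, and let $x_0\in\R^d$, $0<r\le1$ and $0<\epsilon'\le1/2$. The law proportional to $e^{-g}\,\cN(x_0,r^2\Pi_V)$ can be sampled within $\epsilon'$ in total variation with
\[
 C\min\{1+R^2r^2,\ m(R,l)\}\log^C(2/\epsilon')
\]
queries.
\end{lemma}
\begin{proof}
Let $G(z)=g(x_0+rz)$ on $V$, and let $A=2\xi+1$. Consider the chain that, from $Z$, proposes an independent $Z'\sim\gamma$ and accepts with probability $e^{-(A+D)/2}$, where $D=G(Z')-G(Z)$. It is reversible for $e^{-G}\gamma$ and accepts with probability at least $e^{-A}$. So $\mathcal O(\log(2/\epsilon'))$ steps suffice. If it starts from $\gamma$, the law of $(Z,Z')$ is at most $e^{4\xi}\gamma\otimes\gamma$ at every step. We may therefore estimate implementation errors under $\gamma\otimes\gamma$.

Let $Z_t=Z\cos t+Z'\sin t$. Then $Z_t$ and $\dot Z_t$ are independent standard Gaussians, and $D=\int_0^{\pi/2}J(t)\,dt$ with $J(t)=\ip{\nabla G(Z_t)}{\dot Z_t}$. Divide $[0,\pi/2]$ into $n$ equal intervals, and let $\hat D$ be the Riemann sum with one independent uniform node in each. It is unbiased given $(Z,Z')$. For $q\ge2$, the Marcinkiewicz--Zygmund inequality gives
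\begin{equation}\label{eq:MZ}
 \|\hat D-D\|_q\le C\sqrt{q/n}\sup_{|t-t'|\le2/n}\|J(t)-J(t')\|_q .
\end{equation}
The supremum is at most $C\sqrt q\,Rr$, since $\|\nabla G\|\le\xi Rr$.

It is also at most $Cqb$, where $b=R^{1+\beta}(\sqrt l/n)^\beta$. To see this, let $G_1(z)=\E G(z+N/n)$ with $N\sim\gamma$. Then $\|\nabla G-\nabla G_1\|\le\xi b$. Bessel's inequality, applied to $\nabla^2G_1(z)=n\E[(\nabla G(z+N/n)-\nabla G(z))N^\top]$, gives $\|\nabla^2G_1\|_\HS\le\xi nb$. Define $J_1$ from $G_1$ as $J$ was defined from $G$. Then $\|J(t)-J_1(t)\|_q\le C\sqrt q\,b$, and
\[
 J_1'(t)=\big(\dot Z_t^\top\nabla^2G_1(Z_t)\dot Z_t-\Delta G_1(Z_t)\big)+\big(\Delta G_1(Z_t)-\ip{Z_t}{\nabla G_1(Z_t)}\big).
\]
Given $Z_t$, the first term is a centered Gaussian quadratic form, so its $L^q$ norm is at most $Cqnb$. Lemma~\ref{lem:div} bounds the norm of the second by $Cq(R+nb)\le Cqnb$. Integrating $J_1'$ proves the claim.

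Take $q=C\log(2/\epsilon')$. By \eqref{eq:MZ}, some $n\le Cq^3\min\{1+R^2r^2,m(R,l)\}$ gives $\|\hat D-D\|_q\le1/e$. Since $|D|\le A-1$, clipping $\hat D$ to $[-A,A]$ changes it by at most $e^{-q}$ in $L^1$.

As in \cite{CCDR}, draw a Poisson$(A)$ number of conditionally independent clipped estimates $\hat D_i$, and accept with probability $\prod_i(A-\hat D_i)/(2A)$. The resulting acceptance probability is $e^{-(A+\bar D)/2}$, where $\bar D=\E[\hat D_1\mid Z,Z']$. Each step thus couples with the ideal one except with probability $Ce^{-q}$. Poisson tails allow us to cap the total number of estimates at $Cq$.
\end{proof}

Taking $V=\R^d$ proves Theorem~\ref{thm:upper} when $d\le k_*$. In the rest of this section, we put $k=k_*$ and $m=R^2/k$, and prove the bound $\Lambda m$ for all $d$. Note that $k^3\le m$, because $k\le\sqrt R$. Until Section~\ref{sec:finish}, we treat the samples from Lemma~\ref{lem:tilt} as exact.

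\subsection{Probing the scattering directions}
Let $I=\lceil\log_2k\rceil$, $r_i=2^{I-i}/R$ and $a_i=(1-r_i^2)^{1/2}$ for $0\le i\le I$. Put $\tau=r_0\in[k/R,2k/R]$. Let $\PP_0$ be the law of a stationary Ornstein--Uhlenbeck process observed at successive points $S_0,\dots,S_I,S_{I+1}=X$, at times chosen so that $X$ given $S_i$ is $\cN(a_iS_i,r_i^2I_d)$. Write $Y=S_0$.

Let $\PP\propto e^{-g(X)}\PP_0$. Under $\PP$, the sequence is still Markov, $X\sim\nu$, and conditional laws given $X$ are unchanged. Expectations without a subscript refer to $\PP$. The density $d\PP/d\PP_0$ lies in $[e^{-2\xi},e^{2\xi}]$, so expected conditional variances under the two laws are comparable.

Under $\PP_0$, the Hermite component of degree $n$ of a function $h$ enters $\E_0\Var_0(h(X)\mid S_i)$ with weight $1-(1-r_i^2)^n$. This weight is concave in $r_i^2$ and vanishes at zero. Hence
\begin{equation}\label{eq:scales}
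 \E\Var(h(X)\mid S_i)\le CR^2r_i^2\;\E\Var(h(X)\mid S_I).
\end{equation}
Let $M_i=\E[\nabla g(X)\mid S_i]$ and $\Delta_i=M_{i+1}-M_i$. Let $e(x)=\nabla g(x)/\|\nabla g(x)\|$, with $e(x)$ a fixed unit vector where the gradient vanishes.

\begin{lemma}[Probes]\label{lem:probe}
Given $Y=y$, one can generate with $\Lambda k^2$ queries a random vector $G$, called a probe at $y$, such that $\|G\|\le1$ and, for every $w\in\R^d$,
\[
 \E\Big[\ip{e(X)}w^2+\sum_{i=0}^Ir_i^2\ip{\Delta_i}w^2\ \Big|\ Y=y\Big]\le\Lambda\Big(\E\ip Gw^2+\frac{\|w\|^2}k\Big).
\]
\end{lemma}
\begin{proof}
Grow a tree of depth $I+1$ with root $y$. Each node at depth $i\le I$ has four independent children, drawn from the law of $S_{i+1}$ given $S_i$ under $\PP$. To draw a child, sample $X$ given $S_i$ by Lemma~\ref{lem:tilt}, and then sample the Gaussian bridge. The total cost is $\Lambda\sum_i4^{i+1}R^2r_i^2\le\Lambda k^2$.

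Let $\bar G$ be $\tau$ times the average of $\nabla g$ over the leaves. Reveal the nodes in breadth-first order. Then $\bar G-\tau M_0$ is a sum of martingale differences, with $4^{i+1}$ copies of $\tau4^{-i-1}\Delta_i$ for each $i$. Since $\tau^24^{-i}=r_i^2$, orthogonality gives
\[
 \E\ip{\bar G}w^2\ge\frac14\sum_ir_i^2\,\E[\ip{\Delta_i}w^2\mid Y=y].
\]

For $i\le I$, integration by parts gives $M_i=-r_i^{-1}\E[Z\mid S_i]$, where $Z=(X-a_iS_i)/r_i$. The conditional law of $Z$ is at most $e^{2\xi}\gamma$, so $\|M_i\|\le C/r_i$. Also $\|M_{I+1}\|\le\xi/r_I$. Thus $\|\Delta_i\|\le C/r_i$, and the squared bounds on the martingale differences sum to at most $C(I+1)$. By (T3), $\|\bar G\|$ exceeds $\Lambda_1=C\log R$ with probability at most $R^{-4}$. Since $\|\bar G\|\le2\xi k$ always, this event contributes at most $C\|w\|^2/k$ to $\E\ip{\bar G}w^2$.

With equal probabilities, let $G$ be $\bar G\,\mathbf 1\{\|\bar G\|\le\Lambda_1\}/\Lambda_1$ or the value of $e(\cdot)$ at the first leaf.
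\end{proof}

\subsection{The sampler}
We use two Gibbs moves on the position $X$. The \emph{local move} draws $S_I$ given $X$, and then a new $X$ given $S_I$. It costs $\Lambda$ queries. The \emph{subspace move} has three steps.
\begin{enumerate}
\item Draw $t\in[\tau^2,1]$ with density proportional to $1/t$. Draw $Y$ given $X$, and then $Y'\sim\cN(\sqrt{1-t}\,Y,tI_d)$.
\item Draw $l$ uniformly from $\{0,\dots,\lceil k\rceil-1\}$. Generate probes $G_1,\dots,G_l$ at $l$ independent points from $\cN(\sqrt{1-t}\,Y',tI_d)$. Let $V$ be their span.
\item Resample $X$ from its conditional law given $\cZ=(t,Y',l,G_1,\dots,G_l,\Pi_{V^\perp}X)$.
\end{enumerate}
Given $(t,Y')$, the probes are independent of $(X,Y)$. The law in step 3 therefore has the form in Lemma~\ref{lem:tilt}, with $r^2=a_0^2t+\tau^2\le1$ and $\dim V\le k$. The move costs $\Lambda(k^3+m)\le\Lambda m$ queries. We extend both $\PP$ and $\PP_0$ to the new variables using steps 1 and 2.

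The sampler is a Markov process on pairs $(x,v)$. Between events it follows $\dot x=v$, $\dot v=-x$. At rate $\ip v{\nabla g(x)}_+$, it replaces $v$ by $v-2\ip v{e(x)}e(x)$. This part is the Boomerang process, which preserves $\pi=\nu\otimes\gamma$ \cite{BGKR}. It does not explode, because it conserves $\|x\|^2+\|v\|^2$. Let $\mathcal A$ be its generator on $L^2(\pi)$. We add four independent clocks:
\begin{center}
\begin{tabular}{ll}
\toprule
Rate&Update\\
\midrule
$1/\tau$&resample $v$ from $\gamma$\\
$R$&resample the component $\ip v{e(x)}$ from $\cN(0,1)$\\
$R$&apply the local move to $x$\\
$\tau$&apply the subspace move to $x$\\
\bottomrule
\end{tabular}
\end{center}
All four updates are Gibbs steps for $\pi$. Their joint generator $\mathcal S$ is bounded and self-adjoint. Its Dirichlet form $\cD(F)=-\ip F{\mathcal SF}$ is the sum of four expected conditional variances, weighted by the rates. The full generator is $\cL=\mathcal A+\mathcal S$. Norms of functions below are in $L^2(\pi)$.

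\subsection{Relaxation time}
\begin{proposition}\label{prop:gap}
If $F$ is in the domain of $\cL^*$ and $\int F\,d\pi=0$, then $\|F\|\le\Lambda\tau^{-1}\|\cL^*F\|$.
\end{proposition}
Fix such an $F$, and define
\[
 h(x)=\int F(x,v)\,d\gamma(v),\qquad\bar h(y)=\E[h(X)\mid Y=y],\qquad\delta^2=\tau^{-1}\cD(F)+\|\cL^*F\|^2 .
\]
Averaging over $v$ decreases the Dirichlet forms of the position moves. Thus
\begin{equation}\label{eq:forms}
 \|F-h\|\le\tau\delta,\qquad\E\Var(h(X)\mid S_I)\le\tau\delta^2/R,\qquad\E\Var(h(X)\mid\cZ)\le\delta^2 .
\end{equation}
Write $X=a_0Y+\tau Z$. Differentiating the conditional density gives $\nabla\bar h(Y)=(a_0/\tau)\Cov(h(X),Z\mid Y)$. The conditional law of $Z$ is at most $e^{2\xi}\gamma$. By \eqref{eq:scales} and $R\tau^3\le8k^3/R^2\le8$,
\begin{equation}\label{eq:local}
 \E\Var(h(X)\mid Y)\le CR\tau^3\delta^2\le C\delta^2,\qquad\tau^2\,\E\|\nabla\bar h(Y)\|^2\le C\,\E\Var(h(X)\mid Y)\le C\delta^2 .
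\end{equation}
The next lemma gains a factor $\tau$ in the last estimate, in directions nearly orthogonal to the probes.

\begin{lemma}\label{lem:flow}
Let $w$ be a square-integrable vector field, let $G$ be a probe at $Y$, and put $[w]^2=\E[\|w(Y)\|^2+k\ip G{w(Y)}^2]$. Then
\[
 |\E\ip{\nabla\bar h(Y)}{w(Y)}|\le\Lambda\delta[w].
\]
The same holds with $\E_0$ in place of $\E$ on both sides.
\end{lemma}
\begin{proof}
The statement for $\E_0$ follows by dividing $w$ by the density of $Y$ with respect to $\gamma$. By approximation, we may assume that $w$ is bounded.

Let $j(x)=\E[w(Y)\mid X=x]=\E\,w(a_0x+\tau N)$, where $N\sim\gamma$. This field is smooth and bounded, with bounded derivatives. Jensen's inequality, Bessel's inequality and Lemma~\ref{lem:probe} give
\begin{equation}\label{eq:j}
 \|j\|\le[w],\qquad\big\|\|Dj\|_\HS\big\|\le[w]/\tau,\qquad\|\ip ej\|\le\Lambda[w]/\sqrt k .
\end{equation}

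For smooth compactly supported $h$, differentiating at fixed $Z$ gives
\[
 \nabla\bar h(Y)=a_0\E[\nabla h(X)\mid Y]-a_0\Cov(h(X),\nabla g(X)\mid Y).
\]
Put $\dv_\nu j=\dv j-\ip{x+\nabla g}j$. Integrate by parts, and use $\nabla g(X)-M_0=\sum_i\Delta_i$ and the Markov property. This yields
\begin{equation}\label{eq:twoscale}
 -\frac1{a_0}\E\ip{\nabla\bar h(Y)}{w(Y)}=\int h\,\dv_\nu j\,d\nu+\sum_{i=0}^I\E\big[(h(X)-\E[h(X)\mid S_i])\ip{\Delta_i}{w(Y)}\big].
\end{equation}
Both sides are continuous in $h\in L^2(\nu)$, so the identity holds for our $h$. By \eqref{eq:scales}, \eqref{eq:forms} and Lemma~\ref{lem:probe}, the sum is at most
\[
 C\sqrt{R\tau}\,\delta\sum_ir_i\|\ip{\Delta_i}{w(Y)}\|_2\le\Lambda\sqrt{R\tau/k}\;\delta[w]\le\Lambda\delta[w]
\]
in absolute value.

For the integral, let $\psi(x,v)=\ip v{j(x)}$. By Dynkin's formula, $\psi$ lies in the domain of $\mathcal A$, and $\mathcal A\psi=v^\top Dj\,v-\ip xj-2\ip ve_+^2\ip{\nabla g}j$. Therefore
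\[
 \dv_\nu j=\cL\psi-\mathcal S\psi-\big(v^\top Dj\,v-\dv j\big)+\big(2\ip ve_+^2-1\big)\ip{\nabla g}j .
\]
Since $\int h\dv_\nu j\,d\nu=\ip F{\dv_\nu j}$, it remains to pair $F$ with each of these four terms.

The first pairing is at most $\|\cL^*F\|\|j\|\le\delta[w]$.

For the second, apply the Gaussian Poincar\'e inequality to the local move. Together with \eqref{eq:j}, it gives
\[
 \cD(\psi)\le\tau^{-1}\|j\|^2+R\|\ip ej\|^2+CR^{-1}\big\|\|Dj\|_\HS\big\|^2+\tau\|j\|^2\le\Lambda\tau^{-1}[w]^2 .
\]
Hence $|\ip F{\mathcal S\psi}|\le\sqrt{\cD(F)\cD(\psi)}\le\Lambda\delta[w]$.

The third term has mean zero in $v$ and norm at most $\sqrt2[w]/\tau$. Its pairing is at most $\sqrt2\|F-h\|[w]/\tau\le\sqrt2\,\delta[w]$.

The fourth term has mean zero when $\ip ve$ is resampled. Its pairing is at most
\[
 \sqrt{\cD(F)/R}\cdot CR\|\ip ej\|\le\Lambda\sqrt{R\tau/k}\;\delta[w]\le\Lambda\delta[w].\qedhere
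\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix $t\in(0,1]$, and let $Y'$ be as in the subspace move. Under $\PP_0$, we have $Y=\sqrt{1-t}\,Y'+\sqrt t\,Z'$ with $Z'\sim\gamma$ independent of $Y'$. Put $w_t=\E_0[\nabla\bar h(Y)\mid Y']$ and $b_t^2=\E_0\|w_t\|^2$. The Hermite component of degree $n\ge1$ of $\bar h$ enters $b_t^2$ with weight $n(1-t)^{n-1}$. Therefore
\begin{equation}\label{eq:var}
 \Var_\gamma\bar h=\int_0^1b_t^2\,dt .
\end{equation}
By \eqref{eq:local}, the range $t\le\tau^2$ contributes at most $C\delta^2$.

For $t\ge\tau^2$, use the probes of the subspace move to define $w^{(0)}=w_t$ and $w^{(i)}=w^{(i-1)}-\ip{G_i}{w^{(i-1)}}G_i$. Since $\|G_i\|\le1$,
\[
 \|w^{(i)}\|^2\le\|w^{(i-1)}\|^2-\ip{G_i}{w^{(i-1)}}^2 .
\]
Under $\PP_0$, given $Y'$, $l$ and the first $l$ probes, a fresh probe $G$ at $Y$ has the law of a next probe $G_{l+1}$. Telescoping and averaging over $l$ gives $k\,\E_0\ip G{w^{(l)}}^2\le b_t^2$. Also $\|w^{(l)}\|\le\|w_t\|$. Apply Lemma~\ref{lem:flow} to $w(Y)=\E_0[w^{(l)}\mid Y]$. By Jensen's inequality,
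\begin{equation}\label{eq:perp}
 |\E_0\ip{\nabla\bar h(Y)}{w^{(l)}}|\le\Lambda\delta\,b_t .
\end{equation}

The remainder $u=w_t-w^{(l)}$ lies in $V$, is determined by $Y'$ and the probes, and has norm at most $2\|w_t\|$. Given $\cZ$, the variable $\ip{Z'}u$ is $\cN(0,\|u\|^2)$ under $\PP_0$. Integration by parts in $Z'$ therefore gives
\[
 \E_0\ip{\nabla\bar h(Y)}u=t^{-1/2}\,\E_0\big[(\bar h(Y)-\E[h(X)\mid\cZ])\ip{Z'}u\big].
\]
Let $\mathcal E_t=\E[\Var(h(X)\mid\cZ)\mid t]$. By \eqref{eq:local}, the last expression is at most $Ct^{-1/2}(\delta+\sqrt{\mathcal E_t})\,b_t$. Add \eqref{eq:perp} and use $b_t^2=\E_0\ip{\nabla\bar h(Y)}{w_t}$ to obtain
\[
 b_t^2\le\Lambda(\delta^2+\mathcal E_t)/t .
\]
By the choice of the law of $t$ and by \eqref{eq:forms}, $\int_{\tau^2}^1\mathcal E_t\,dt/t\le\log(\tau^{-2})\,\delta^2$. So \eqref{eq:var} gives $\Var_\gamma\bar h\le\Lambda\delta^2$, and
\[
 \|F\|^2=\|F-h\|^2+\E\Var(h(X)\mid Y)+\Var\bar h(Y)\le\Lambda\delta^2 .
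\]
Finally, $\mathcal A^*$ generates a contraction semigroup, so $\cD(F)\le-\ip F{\cL^*F}\le\|F\|\|\cL^*F\|$. Thus $\|F\|^2\le\Lambda(\tau^{-1}\|F\|\|\cL^*F\|+\|\cL^*F\|^2)$, which implies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}
Running the process for an independent exponential time of rate $\lambda$ maps a density $1+F_0$, with respect to $\pi$, to $1+F$, where $F=\lambda(\lambda-\cL^*)^{-1}F_0$. Then $\|\cL^*F\|=\lambda\|F-F_0\|\le2\lambda\|F_0\|$. For a suitable $\lambda=\tau/\Lambda$, Proposition~\ref{prop:gap} gives $\|F\|\le\|F_0\|/2$.

Start from $\gamma\otimes\gamma\le e^{2\xi}\pi$, and repeat $C\log(2/\epsilon)$ times. The position is then within $\epsilon/4$ of $\nu$. The total time is at most $\Lambda/\tau$, both in expectation and with probability at least $1-\epsilon/8$.

Implement bounces by thinning a Poisson clock of rate $\bar\lambda=CR\sqrt{\log(R/\epsilon)}$, with one query per ring. This caps the bounce rate at $\bar\lambda$. The law of the ideal process is at most $e^{2\xi}\pi$ at all times. So the capped process couples with it except with probability at most
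\[
 \frac\Lambda\tau\int\big(\ip v{\nabla g(x)}-\bar\lambda\big)_+\,d\pi\le\epsilon/4 .
\]
Use accuracy $\epsilon'=(\epsilon/R)^C$ in every call to Lemma~\ref{lem:tilt}. The expected number of calls is at most $\Lambda R^2$, so together they add error at most $\epsilon/4$.

By Poisson tail bounds, with probability at least $1-\epsilon/4$ there are at most $\Lambda$ subspace moves and at most $\Lambda R/\tau\le\Lambda m$ other events. The former cost $\Lambda m$ queries each, and the latter cost at most $\Lambda$ each. Stopping when the budget $\Lambda m$ is exhausted completes the proof. \qed

\section{Proofs of Corollaries}\label{sec:cor}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $f_\alpha(x)=(1+\|x\|^2)^{\alpha/2}$, $\nu_\alpha\propto e^{-f_\alpha}$ and $R_0=d^{1/\alpha-1/2}$.

\emph{Lower bound.} Under $\nu_\alpha$, we have $\E\ip x{\nabla f_\alpha(x)}=d$. Also $\alpha(\|x\|^\alpha-1)\le\ip x{\nabla f_\alpha(x)}\le\alpha\|x\|^\alpha$. Hence $\E\|x\|^\alpha\asymp d$. Moments of a norm under a log-concave law are equivalent, so each coordinate has standard deviation $R\asymp R_0$. Apply Theorem~\ref{thm:lower} to the law of $x/R$ with $k=\lfloor k_*\rfloor\le d$, and take $\phi=g(\cdot/R)$. Since $m(R,k)\ge R^{2p}/2$, this proves the bound in total variation. Pinsker's inequality gives it in KL-divergence.

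\emph{Reduction to a Gaussian.} The norm $\|x\|$ under $\gamma$ and the rescaled norm $\|x\|/R_0$ under $\nu_\alpha$ have the convex potentials
\[
 U_0(r)=r^2/2-(d-1)\log r,\qquad U_1(r)=(1+R_0^2r^2)^{\alpha/2}-(d-1)\log r .
\]
Their minimizers satisfy $s_0,s_1\asymp\sqrt d$, and $U_i''\asymp1$ on $[s_i/2,2s_i]$. Extend each $U_i$ quadratically from this interval to a $C^2$ function $\widetilde U_i$ on $\R$. By convexity, this changes each law by at most $Ce^{-cd}$ in total variation.

Let $\mathsf t$ be the increasing transport from the first modified law to the second. By (T4), $0<\mathsf t'\le C$. It maps the median to the median, so $|\mathsf t(s_0)-s_1|\le C$. Differentiating the change of variables formula gives $\mathsf t''=\mathsf t'\,(\widetilde U_1'(\mathsf t)\mathsf t'-\widetilde U_0')$. Hence $|\mathsf t''(r)|\le C(1+|r-s_0|)$.

Let $\eta$ be a smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $1\le K\le s_0/4$, define
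\[
 T(x)=R_0\Big[\frac{s_1}{s_0}x+\eta\Big(\frac{\|x\|-s_0}K\Big)\Big(\mathsf t(\|x\|)-\frac{s_1}{s_0}\|x\|\Big)\frac x{\|x\|}\Big].
\]
On the support of the cutoff, $|\mathsf t(r)-s_1r/s_0|\le CK$ and $r\asymp\sqrt d$. Thus $\|DT\|\le CR_0$ and $\|D^2T\|\le CR_0K$. Gaussian concentration gives $\TV(T_\#\gamma,\nu_\alpha)\le Ce^{-cK^2}$.

By the chain rule, $g=\phi\circ T\in\cG(CR_0K)$, and one query to $\nabla f$ evaluates $\nabla g$. The image of $e^{-g}\gamma$ under $T$ is $e^{-\phi}T_\#\gamma$. Apply Theorem~\ref{thm:upper} with $K=C\sqrt{\log(2/\epsilon')}$, and map the output by $T$. For $\epsilon'\ge e^{-cd}$, this samples $\nu_*$ within $\epsilon'$ in total variation, with $CR_0^{2p}\log^C(d/\epsilon')$ queries.

\emph{From total variation to KL-divergence.} Project the output onto the ball of radius $d^2$, and add a uniform point of the ball of radius $\epsilon'/d$. Call the resulting law $\rho$. Log-concavity of $\nu_\alpha$ gives $\nu_*(\|x\|>d^2)\le Ce^{-cd}$, and $\int\|\nabla\nu_*\|\le C\sqrt d$. So $\TV(\rho,\nu_*)\le C\epsilon'$. On the support of $\rho$, we have $\rho\le(d^2/\epsilon')^d$ and $\nu_*\ge e^{-Cd^4}$. Therefore
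\[
 \KL\rho{\nu_*}\le\int_{\rho>\nu_*}(\rho-\nu_*)\Big(1+\log\frac\rho{\nu_*}\Big)\le Cd^4\epsilon' .
\]
Take $\epsilon'=\epsilon/(Cd^4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Rescale by $R=\sqrt\kappa$. Apply Theorem~\ref{thm:upper}, and apply Theorem~\ref{thm:lower} with $\nu_0=\gamma$ and $k=\min\{d,\lfloor k_*\rfloor\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Write $x=(x_1,y)$, $r=(1+\|y\|^2)^{1/2}$ and $u=x_1/r$. Choose an even smooth convex $h$ with $h=1$ on $[-1,1]$, $h''(u)=c|u|^{-3}$ for $|u|\ge2$, and $\int_0^\infty uh''(u)\,du\le1/2$. Then $h'$ is bounded, $h-uh'\in[1/2,1]$ and $h\asymp1+|u|$. Put $f_0=r\,h(u)$. Its second derivative in the direction $(a,b)\in\R\times\R^{d-1}$ is
\[
 \frac{h''(u)}r\big(a-u\ip{\nabla r}b\big)^2+(h-uh')\,b^\top\nabla^2r\,b,\qquad r^{-3}I\preceq\nabla^2r\preceq r^{-1}I .
\]
So $f_0$ is convex, with bounded gradient and bounded Hessian. Also $\ip{\nabla f_0(x)}x\ge f_0(x)-f_0(0)\ge c\|x\|-1$. For small $\xi$, this verifies the last two lines of \eqref{eq:EH} for $f_0+\phi$.

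The second derivative is always at least $\|b\|^2/(2r^3)$. For $|u|\ge2$, it is at least $c|x_1|^{-3}(a^2+\|b\|^2)$. Let $\tilde f=f_0+\iota\,\eta(u)/r$, where $\eta$ is smooth, supported in $[-3,3]$, and equal to $u^2$ on $[-2,2]$. The added term is bounded and has Hessian norm at most $C\iota r^{-3}$. Its second derivative in $x_1$ is $2\iota r^{-3}$ for $|u|\le2$. For a small constant $\iota$, it follows that $\nabla^2\tilde f\succeq c(1+\|x\|^2)^{-3/2}I_d$. This gives the first line of \eqref{eq:EH} with $\theta=3$.

Under the law proportional to $e^{-f_0}$, the density of $x_1$ given $y$ is constant on $[-r,r]$. Hence $\E x_1^2\ge\E r^2/3$. Moreover, $d-1=\E\ip y{\nabla_yf_0}\le\E r$. Thus $x_1$ is symmetric and log-concave, with standard deviation $R\ge(d-1)/\sqrt3$. Apply Theorem~\ref{thm:lower} to the law of $x/R$ with $k=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
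For bounded perturbations of $(1+\|x\|^2)^{\alpha/2}$, the optimal dimension exponent of gradient-based sampling is the product of a tail factor $2/\alpha-1$ and a smoothness factor $(1+2\beta)/(1+3\beta)$. Such perturbations change functional inequalities only by constants, but they force polynomially many gradient queries whenever the tails are subquadratic.

Two questions remain. First, our upper bound needs the unperturbed potential to be known. For the full class \eqref{eq:EH}, where the convex part is also unknown, we prove only lower bounds. Second, the bounds concern the best possible algorithm and do not determine the exact rate of LMC, which may be slower.

\appendix
\section{Useful Lemmas}\label{sec:app}
We use the following standard results.
\begin{itemize}
\item[(T1)] \emph{Dudley's entropy bound.} Let $(\zeta_t)$ be a separable centered Gaussian process indexed by a subset of a ball of radius $R^C$ in $\R^{2k}$. If $\|\zeta_t\|_2\le a$ and $\|\zeta_t-\zeta_{t'}\|_2\le aR^C\|t-t'\|$, then $\E\sup_t|\zeta_t|\le C'a\sqrt{k\log R}$.
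\item[(T2)] \emph{Selection bias} \cite{RZ,XR}. If $(\zeta_t)$ is a centered Gaussian process with variances at most $a^2$, and $T$ is a random index, then $\E\zeta_T\le a\sqrt{2\,\mathrm{MI}(\zeta;T)}$.
\item[(T3)] \emph{Azuma's inequality in Hilbert space} \cite{Pin}. A sum of martingale differences with norms at most $c_i$ has norm greater than $u$ with probability at most $2\exp(-u^2/(2\sum_ic_i^2))$.
\item[(T4)] \emph{Caffarelli's contraction theorem} \cite{Caf}. If $U_0''\le b$ and $U_1''\ge a>0$ on $\R$, the increasing transport from the law proportional to $e^{-U_0}$ to the law proportional to $e^{-U_1}$ is $\sqrt{b/a}$-Lipschitz.
\end{itemize}
The next two lemmas are also standard. We include their short proofs.

\begin{lemma}[Adaptive Gaussian observations]\label{lem:info}
Let an algorithm query $\nabla(s+W)$ at a set $X$ of $n$ adaptively chosen points of $B$. Let $\mathcal T$ be its transcript, including its internal randomness.
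\begin{itemize}
\item[(i)] If $s$ is deterministic and $\QQ_s$ is the law of $\mathcal T$, then $\KL{\QQ_0}{\QQ_s}=\frac12\E_{\QQ_0}\cost_X(s)$.
\item[(ii)] If $s$ is a centered $C^1$ Gaussian field independent of $W$, then $\mathrm{MI}(s;\mathcal T)\le\frac12\sup_X\E\cost_X(s)$, where the supremum is over deterministic $n$-point subsets of $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Repeated queries carry no information, so we take the points to be distinct. Condition on the internal randomness. Each query is then a function of earlier answers. The conditional law of the next answer is therefore the same Gaussian as if the points had been fixed in advance.

Let $K_X=LL^\top$ be the block Cholesky factorization in query order, with diagonal blocks $L_t$. For deterministic $s$, the $t$-th answer has conditional covariance $L_tL_t^\top$. Its conditional means under $\QQ_s$ and $\QQ_0$ differ by $L_t(L^{-1}y_s)_t$. The chain rule for KL-divergence gives (i).

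For (ii), let $K_X^s$ be the covariance of $y_s$ for fixed $X$. Given earlier answers, the conditional covariances are the successive Schur complements of $K_X+K_X^s$. Given also $s$, they are those of $K_X$. The chain rule for mutual information gives
\[
 \mathrm{MI}(s;\mathcal T)=\tfrac12\E\log\det(I+K_X^{-1}K_X^s)\le\tfrac12\sup_X\operatorname{Tr}(K_X^{-1}K_X^s).
\]
For fixed $X$, this trace equals $\E\cost_X(s)$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $G$ be $C^2$ with $\sup\|\nabla G\|+\sup\|\nabla^2G\|_\HS\le b$. For $Z\sim\gamma$ and $q\ge1$, we have $\|\Delta G(Z)-\ip Z{\nabla G(Z)}\|_q\le Cqb$.
\end{lemma}
\begin{proof}
For $t=\pm1/(2b)$, the map $z\mapsto z+t\nabla G(z)$ is a diffeomorphism. A change of variables gives
\[
 \E\big[\det(I+t\nabla^2G(Z))\,e^{-t\ip Z{\nabla G(Z)}-t^2\|\nabla G(Z)\|^2/2}\big]=1 .
\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it follows that $\E\exp\big(t(\Delta G(Z)-\ip Z{\nabla G(Z)})\big)\le e^{1/4}$ for both signs of $t$. This implies the moment bound.
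\end{proof}

\end{document}
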